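# Conjugate Gradients with Simultaneous Perturbation Gradients: Parallel Speedup and Its Limit on High-Dimensional Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel simultaneous perturbation methods feed a random gradient estimate to a conjugate gradient iteration, and use more workers to make the estimate more accurate. We determine how far this helps. We study Polak–Ribière conjugate gradients with exact line search and nonnegative momentum on quadratics, under isotropic gradient errors of relative size $\delta>0$. The dimension tends to infinity for each fixed number of iterations. The limiting spectrum may be any distribution on $[\mu,L]$ whose density is bounded below. Let $\tau$ be its mean and let $\kappa=L/\mu$. After an explicit burn-in, the number of iterations per digit of accuracy is $O(\sqrt\kappa+L/\tau+\delta^2\tau/\mu)$. It is $\Theta(\sqrt\kappa+L/\tau)$ whenever the third term does not dominate. The constants are universal, and the bounds hold from every starting point. Hence the accelerated rate survives small random errors exactly when $\tau\gtrsim\sqrt{\mu L}$. When $\tau=O(\mu)$, arbitrarily small unbiased errors slow the method to the order of steepest descent. For $\delta\le1$, restarting every $\lceil\sqrt\kappa\rceil$ iterations removes the term $L/\tau$.

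## 1 Introduction

When an objective is evaluated by an expensive simulation, the cost of optimizing it on a cluster is the number of sequential iterations. Alaeddini and Klein [1] proposed Parallel Simultaneous Perturbation Optimization (PSPO) for this setting. It estimates the gradient from $M$ simultaneous perturbations [2], chooses $M$ to meet an error tolerance, and takes Polak–Ribière conjugate gradient (CG) steps using a measured directional curvature. No step size has to be tuned. Their analysis concerns the gradient and curvature estimates, and the dependence of the iteration count on $M$ is studied by experiment. This leaves a basic question: with enough workers, does the method converge like CG?

CG with perturbed gradients is known as flexible or inexactly preconditioned CG [3, 4]. For errors that persist throughout the run, the bound of Golub and Ye [3] gives order $\kappa$ iterations per digit, against $\sqrt\kappa$ for exact CG. Knyazev and Lashuk [5] showed that specially chosen perturbations, which need not be small, turn the method into steepest descent. They studied random perturbations numerically. One wrong search direction is also known to destroy finite termination [6].

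More is known when the coefficients are tuned in advance. Heavy-ball momentum on least squares gains linearly from the batch size until it reaches the accelerated rate [7, 8]. Nesterov-type methods can be tuned to withstand multiplicative noise [9]. Under worst-case relative errors, acceleration is achievable at error level $O(\kappa^{-1/4})$; see [10], which also proves lower bounds. These analyses do not cover CG, whose coefficients are nonlinear functions of all past errors.

We analyze the CG iteration itself, on quadratics whose spectrum fills $[\mu,L]$, in the limit of large dimension $p$. An average of $M$ simultaneous perturbations has squared relative error $\delta^2\approx p/M$. Let $\tau$ be the mean eigenvalue of the Hessian $A$. Theorem 3.8 shows that, after a burn-in, the number of iterations per digit is at most a constant times

$$
\sqrt\kappa+\frac L\tau+\frac{\operatorname{Tr}A}{\mu M}.
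$$

Once $M$ is large enough that the last term does not dominate, this order is exact for each such spectrum. The guarantee thus improves linearly in $M$, without tuning or scheduled restarts, until it meets the floor $\sqrt\kappa+L/\tau$. The floor is independent of $M$ and can be of order $\kappa$. The long-run rate is therefore discontinuous at zero noise when $\tau\ll\sqrt{\mu L}$. The first and last terms parallel those for tuned heavy-ball momentum [7, 8]. To our knowledge, their validity for CG and the term $L/\tau$ are both new.

The results concern an idealized form of PSPO, with exact line searches and a fixed relative tolerance. We prove that the last term is necessary only for very noisy gradients, so tightness remains open in an intermediate range of $M$.

Section 2 gives the algorithm and assumptions. Section 3 contains the analysis, Section 4 gives examples, and Section 5 concludes.

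## 2 Preliminaries

After a translation, the objective is $f(x)=\frac12x^TAx$ on $\mathbb R^p$. The starting point $x_0\ne0$ is deterministic and otherwise arbitrary.

> **Algorithm 1: CG with estimated gradients.** Set $d_{-1}=0$ and $\chi_0=0$. For $k=0,1,\dots$:
>
> 1. Obtain an estimate $z_k=g_k+e_k$ of the gradient $g_k=Ax_k$.
> 2. If $k\ge1$, set $\chi_k=\max\{0,\,-z_k^TAd_{k-1}/d_{k-1}^TAd_{k-1}\}$.
> 3. Set $d_k=z_k+\chi_kd_{k-1}$.
> 4. Set $x_{k+1}=x_k-(g_k^Td_k/d_k^TAd_k)\,d_k$.

Step 2 is the flexible Polak–Ribière formula [3, 4], with the usual truncation at zero [11]. Steps 2–4 use only the restriction of $f$ to a plane, which six exact values determine. We assume these steps are exact.

PSPO instead computes its coefficients from noisy gradients and applies each direction one iteration later. It also restarts every $p$ iterations, which never happens in our limit.

**Assumption A (spectrum).** The eigenvalues of $A$ lie in a fixed interval $[\mu,L]$, with $\mu>0$ and $\kappa=L/\mu\ge2$. As $p\to\infty$, their empirical distribution converges weakly to a measure $\nu\ge w\cdot\mathrm{Unif}[\mu,L]$, for some $w\in(0,1]$.

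The measure $\nu$ may have atoms, and $w$ may be arbitrarily small.

**Assumption B (isotropic errors).** There is a fixed $\delta>0$ with the following property. For each $k$, and all vectors $v$ and symmetric matrices $B$ of norm at most one that are determined before $e_k$ is drawn,

$$
\frac{v^Te_k}{\|g_k\|}\to0,\qquad \frac{e_k^TBe_k}{\|g_k\|^2}-\delta^2\frac{\operatorname{Tr}B}{p}\to0
$$

in probability as $p\to\infty$.

Progress is measured by

$$
E_k=x_k^TAx_k,\qquad P_k=\log(E_0/E_k).
$$

We use the parameters

$$
\tau=\int\lambda\,d\nu,\qquad \theta=\delta^2\tau,\qquad \omega=\frac\theta L,\qquad \eta=\frac1{1+\delta^2},
$$

and the burn-in time

$$
k_0=\Lambda\Big(\sqrt\kappa+(1+\delta^{-2})\frac L\tau\Big),\qquad \Lambda=2+\log\frac\kappa w+|\log\delta|.
$$

For $k\ge k_0$ we have

$$
k\ge4,\qquad k\ge\Lambda\sqrt\kappa,\qquad \omega k\ge(1+\delta^2)\Lambda. \tag{1}
$$

The letters $c$ and $C$ denote positive universal constants that may change from line to line. In the lemmas and proofs we rescale so that $\mu=1$ and $L=\kappa$.

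## 3 Conjugate Gradients under Isotropic Gradient Errors

The errors have two effects. They damp the momentum, by about $\theta/L$ per iteration. They also add an incoherent part to it, at a relative rate of about $\delta^2$ per digit gained. Balancing these effects limits the rate to about $\theta/(\delta^2L)=\tau/L$, in which the noise level has cancelled. Sections 3.2 and 3.3 make this argument rigorous, and Section 3.4 proves the progress guarantee.

### 3.1 Gradient Estimation in High Dimension

Given a probability measure $\nu_0$ on $[\mu,L]$, let

$$
\mathcal H=L^2(\nu_0)\oplus\mathcal H_0\oplus\mathcal H_1\oplus\cdots,\qquad \mathcal H_j=L^2(\nu),
$$

and let $A$ act on every summand as multiplication by $\lambda$. The *limit iteration* is Algorithm 1 in $\mathcal H$. Its starting point is the constant function $1$ in $L^2(\nu_0)$, and $e_j$ is the constant function $\delta\|g_j\|$ in $\mathcal H_j$. The iterate $x_{j+1}$ has a nonzero component in $\mathcal H_j$, so the iteration never terminates.

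**Lemma 3.1.** *(i) Assumption B holds in each of the following cases.*

- *The estimate is $z_k=\frac1M\sum_{i=1}^M\frac{f(x_k+r\Delta_i)-f(x_k-r\Delta_i)}{2r}\Delta_i$, with $r>0$, fresh independent uniform vectors $\Delta_i\in\{\pm1\}^p$, and $p/M\to\delta^2$.*
- *Conditionally on the past, $e_k\sim\mathcal N(0,\delta^2\|g_k\|^2I/p)$.*

*(ii) Under Assumptions A and B, every sequence of dimensions has a subsequence along which each $P_k$ converges in probability to its value in a limit iteration. This also holds if $\chi_j$ is set to zero at prescribed indices.*

The proof is in the appendix. All our bounds will be uniform in $\nu_0$, so it suffices to study the limit iteration. Define

$$
\rho_j=\|g_j\|^2,\quad u_j=\frac{d_j}{\rho_j},\quad S_j=\|u_j\|^2,\quad t_j=\frac1{\langle u_j,Au_j\rangle},\quad \ell_j=\frac{\rho_j}{t_{j-1}}.
$$

**Lemma 3.2.** *The limit iteration satisfies*

$$
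x_{j+1}=x_j-t_ju_j,\qquad E_{j+1}=E_j-t_j,\qquad t_j\ge\frac{\rho_j}{L+\theta}, \tag{2}
$$

*and, for $j\ge1$,*

$$
u_j=\beta_ju_{j-1}+\frac{z_j}{\rho_j},\qquad \beta_j=\Big(1-\frac\theta{\ell_j}\Big)_+,\qquad S_j=\beta_j^2S_{j-1}+\frac{1+\delta^2}{\rho_j}, \tag{3}
$$

$$
\ell_j\le\theta+\sqrt{L\ell_j},\qquad \ell_j\le L+2\theta, \tag{4}
$$

$$
E_jS_j\le L+\theta,\qquad |\log(S_j/S_1)-P_j|\le C\Lambda. \tag{5}
$$

*Proof.* Exact line search gives $g_j\perp u_{j-1}$. The summand $\mathcal H_j$ is invariant under $A$ and orthogonal to everything formed before $e_j$. Hence $\langle g_j,u_j\rangle=1$, which gives the two identities in (2). The vector $d_j$ is either $z_j$ or an $A$-orthogonal projection of it. Therefore $\langle d_j,Ad_j\rangle\le\langle z_j,Az_j\rangle\le(L+\theta)\rho_j$, which completes (2).

Next, $g_j\perp z_{j-1}$. This is immediate if $\chi_{j-1}=0$. Otherwise $d_{j-1}$ and $d_{j-2}$ are conjugate, so $g_j$ is orthogonal to both, and their span contains $z_{j-1}$. The component of $g_j$ in $\mathcal H_{j-1}$ is $-t_{j-1}Ae_{j-1}/\rho_{j-1}$. Consequently

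$$
\langle g_j,g_{j-1}\rangle=-\langle g_j,e_{j-1}\rangle=\theta t_{j-1}.
$$

Substituting $Au_{j-1}=(g_{j-1}-g_j)/t_{j-1}$ into Step 2 gives the formula for $\beta_j=\chi_j\rho_{j-1}/\rho_j$. The formula for $S_j$ follows from $z_j\perp u_{j-1}$.

The same identity gives

$$
\rho_j=\theta t_{j-1}-t_{j-1}\langle g_j,Au_{j-1}\rangle\le\theta t_{j-1}+\sqrt{L\rho_jt_{j-1}},
$$

which proves (4).

Finally, $1/\rho_j\le S_j\le1/t_j$ and $E_j\le\rho_j\le LE_j$. Thus $1/L\le E_jS_j\le L+\theta$. Also $E_1\ge\theta t_0^2/\rho_0\ge\theta E_0/(L+\theta)^2$, so $P_1\le C\Lambda$. This proves (5). ∎

### 3.2 Damping Estimation

Exact CG has $\beta_j=1$. Call an index $j$ a *collapse* if $\beta_j<1/2$, or equivalently if $\ell_j<2\theta$. Set

$$
D_k=\sum_{j=1}^k(1-\beta_j),\qquad N_k=\#\{\text{collapses }j\le k\}.
$$

A single small $\ell_j$ can erase the momentum. We show that this is rare, because each such step amplifies old errors across the spectrum.

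The tool is Boole's identity [12]. For weights $\alpha_s>0$, real $\zeta_s$ and $y>0$, the set $\{\lambda\in\mathbb R:|\sum_s\alpha_s/(\lambda-\zeta_s)|>y\}$ has Lebesgue measure $2\sum_s\alpha_s/y$. Applying such weak-type bounds to resolvent entries is an idea from localization theory [13].

**Lemma 3.3.** *For every $k\ge1$,*

$$
D_k+N_k\log(2+1/\omega)\le C(\omega k+\Lambda). \tag{6}
$$

*If $\beta_j$ is instead set to zero at every multiple of an integer $T$, then $D_k\le C(\omega k+k/T+\Lambda)$.*

*Proof.* Let $\xi_j(\lambda)$ be the component of $x_j$ in $\mathcal H_0$. Then $\xi_0=0$, $\xi_1=-\delta t_0/\sqrt{\rho_0}$, and

$$
\frac{\xi_j-\xi_{j+1}}{t_j}=\beta_j\frac{\xi_{j-1}-\xi_j}{t_{j-1}}+\frac{\lambda\xi_j}{\rho_j}\qquad(j\ge1). \tag{7}
$$

Since $D_k,N_k\le k$, the lemma is trivial if $\omega>10^{-7}$. Assume $\omega\le10^{-7}$.

Put $\psi_j=(-1)^j\xi_j/\sqrt{\rho_j}$ and $h_j=\sqrt{\rho_j\rho_{j+1}}/t_j$. With $q_j=\rho_j/t_j+\beta_j\ell_j$, equation (7) becomes

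$$
h_j\psi_{j+1}=(\lambda-q_j)\psi_j-\beta_jh_{j-1}\psi_{j-1}.
$$

Let $Q_n$ be the symmetric tridiagonal matrix with diagonal $q_1,\dots,q_n$ and $(j-1,j)$ entries $\sqrt{\beta_j}\,h_{j-1}$. The recurrence shows that $\det(\lambda-Q_n)=h_1\cdots h_n\psi_{n+1}/\psi_1$. By Cramer's rule, for $1\le i\le n$ and almost every $\lambda$,

$$
G(\lambda)\,\frac{\psi_{n+1}(\lambda)}{\psi_i(\lambda)}=\frac1{h_n}\prod_{j=i+1}^n\sqrt{\beta_j},\qquad G(\lambda)=\big[(\lambda-Q_n)^{-1}\big]_{in}.
$$

The spectral theorem gives $G=\sum_s\alpha_s/(\lambda-\zeta_s)$ with $\sum_s|\alpha_s|\le1$. Apply Boole's identity to the positive and negative weights separately. It shows that $\{|G|>y\}$ has measure at most $4/y$.

Write $\operatorname{av}$ for the uniform average over $[1,L]$, an interval of length at least $L/2$. Integrating the tail bound gives $\operatorname{av}\log|G|\le\log(8e/L)$. By (2), $h_n^2\le2L\ell_{n+1}$. Since $128e^2<1000$, we obtain

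$$
\operatorname{av}\log\frac{\psi_{n+1}^2}{\psi_i^2}\ \ge\ \log\frac{L}{1000\,\ell_{n+1}}-\sum_{j=i+1}^n\log\frac1{\beta_j}. \tag{8}
$$

The factor $1000$ is lost only once, however long the block from $i$ to $n+1$ is.

Call $j$ *weak* if $\ell_j<10^{-6}L$. Apply (8) between consecutive members of the set consisting of $1$, $k$, and the weak indices between them, and add the results. The terms on the right are bounded as follows.

- A block ending at a weak index $j$ has first term at least $\frac12\log(L/\ell_j)$.
- Any block has first term at least $-\log3000$, by (4).
- An interior index has $1-\beta_j\le10^6\omega\le0.1$, so $\log(1/\beta_j)\le C\omega$.

The left side telescopes. Since $\int\lambda^2\xi_k^2\,d\nu\le\rho_k$, Jensen's inequality gives $\operatorname{av}\log\psi_k^2\le\log(1/w)$. Also $\psi_1^2=\delta^2/h_0^2\ge\delta^2/(6L^2)$. Therefore

$$
\sum_{2\le j\le k,\ j\text{ weak}}\log\frac L{\ell_j}\le C(\omega k+\Lambda).
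$$

Every term exceeds $1$. Every collapse is weak, with $\log(L/\ell_j)\ge\log(1/(2\omega))$. The indices that are not weak contribute at most $C\omega k$ to $D_k$, and the index $1$ contributes at most $C\Lambda$ to the left side of (6). This proves (6).

With scheduled restarts, (2), (4) and (7) remain valid, as does (3) apart from the value of $\beta_j$ at a restart. Add the multiples of $T$ to the block endpoints. Each costs at most $\log3000$ in the sum above and adds at most $1$ to $D_k$. ∎

### 3.3 The Limit on the Convergence Rate

Let $n_j$ be the share of $S_j$ contributed by the newest gradient estimate, and let $\phi_j$ measure the alignment of the old direction with the iterate:

$$
n_j=\frac{1+\delta^2}{\rho_jS_j}=1-\beta_j^2\frac{S_{j-1}}{S_j},\qquad \phi_j=\frac{\langle x_j,u_{j-1}\rangle^2}{\|x_j\|^2S_{j-1}}.
$$

Both lie in $[0,1]$. If $j$ is not a collapse, then

$$
n_j\le-\log(1-n_j)\le\log(S_j/S_{j-1})+4(1-\beta_j). \tag{9}
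$$

The next inequality is used for both the upper and the lower bound on the rate.

**Lemma 3.4.** *For every $k\ge1$,*

$$
P_k+\sum_{j=2}^k\log\big(1-\eta n_j+(1-\eta)n_j\phi_j\big)\le C\Lambda. \tag{10}
$$

*Proof.* The components of $x_j$ and $u_j$ in $\mathcal H_0,\mathcal H_1,\dots$ are polynomials in $\lambda$. Evaluate them at $\lambda$ to get finitely supported sequences $x_j(\lambda)$ and $u_j(\lambda)$. Let $W_j(\lambda)$ be the Gram determinant of this pair.

Adding a multiple of one vector to the other preserves the determinant, and $e_j$ occupies a new coordinate. Thus (2) and (3) give

$$
W_j=\beta_j^2W_{j-1}+\frac{\delta^2|x_j(\lambda)|^2}{\rho_j},\qquad W_0=0.
$$

For $j\ge1$, the coordinate of $x_j(\lambda)$ belonging to $\mathcal H_{j-1}$ is a nonzero constant, so $W_j>0$.

For $j\ge2$ put $v(\lambda)=W_{j-1}(\lambda)/|x_j(\lambda)|^2$. This is the squared distance from $u_{j-1}(\lambda)$ to the line through $x_j(\lambda)$. Hence

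$$
\int v\,d\nu\le\min_{s\in\mathbb R}\|u_{j-1}-sx_j\|^2=(1-\phi_j)S_{j-1}.
$$

The function $v\mapsto\log(\beta_j^2+\delta^2/(\rho_jv))$ is convex and decreasing. By Jensen's inequality,

$$
\begin{aligned}
\int\log\frac{W_j}{W_{j-1}}\,d\nu
&\ge\log\Big(\beta_j^2+\frac{\delta^2}{\rho_j(1-\phi_j)S_{j-1}}\Big)\\
&=\log\frac{S_j}{S_{j-1}}+\log\Big(1-n_j+\frac{(1-\eta)n_j}{1-\phi_j}\Big).
\end{aligned}
$$

Use $1/(1-\phi_j)\ge1+\phi_j$ and sum over $2\le j\le k$.

It remains to bound the left side. We have $W_1=\delta^4t_0^2/(\rho_0\rho_1)\ge\delta^4/(L+2\theta)^2$. Since $W_k\le|x_k(\lambda)|^2|u_k(\lambda)|^2$, Jensen's inequality applied to each factor gives $\int\log W_k\,d\nu\le\log(E_kS_k)$. Now (5) yields (10). ∎

**Theorem 3.5.** *For $k\ge k_0$, the limit iteration satisfies*

$$
\frac{P_k}k\le C\min\left\{\frac1{\sqrt\kappa},\ \frac\tau L\Big(1+\frac{\log(\tau/\mu)}{\log(2+L/\theta)}\Big)\right\}. \tag{11}
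$$

*If $\theta\ge100L$, then also $P_k\le C(\mu k/\theta+\Lambda)$ for every $k$.*

*Proof.* By (10),

$$
P_k\le\sum_{j=2}^k-\log(1-\eta n_j)+C\Lambda.
$$

If $j$ is not a collapse, use $-\log(1-\eta n_j)\le-\eta\log(1-n_j)$ and then (9).

At a collapse, $\rho_jS_{j-1}\le\ell_j<2\theta$, so $S_j/S_{j-1}\ge(1+\delta^{-2})/(2\tau)$. Since $-\log(1-\eta n_j)\le\log(1+\delta^{-2})$,

$$
-\log(1-\eta n_j)-\eta\log\frac{S_j}{S_{j-1}}\le(1-\eta)\log(1+\delta^{-2})+\eta\log(2\tau)\le\eta\log(2e\tau).
$$

Summing and using (5) gives $P_k\le\eta\big(P_k+4D_k+N_k\log(2e\tau)\big)+C\Lambda$. Equivalently,

$$
\delta^2P_k\le4D_k+N_k\log(2e\tau)+C(1+\delta^2)\Lambda.
$$

Together with (1), (6) and $\omega/\delta^2=\tau/L$, this proves the second bound in (11).

The first bound is the classical polynomial argument. By (7), $\xi_k$ has degree less than $k$, and $\xi_j(0)$ is monotone in $j$. Hence

$$
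\xi_k(0)^2\ge\xi_1^2\ge\frac{\delta^2E_0}{(L+\theta)^2}.
$$

Expansion in Legendre polynomials gives $\max_{[1,L]}\xi_k^2\le k^2\operatorname{av}\xi_k^2$. The extremal property of Chebyshev polynomials then gives

$$
E_k\ge w\operatorname{av}\xi_k^2\ge\frac w{k^2}\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2k}\xi_k(0)^2.
$$

Since $\log k\le k/\sqrt\kappa+\log\sqrt\kappa$, we get $P_k\le C(k/\sqrt\kappa+\Lambda)$, and (1) applies.

Finally, let $\theta\ge100L$. From (3) and (4), $\beta_j\ell_j\le\sqrt{L\ell_j}\le\sqrt{3L\theta}$, and so $\beta_j^2\ell_j\le L$. Either $\beta_j=0$ or $u_j$ is conjugate to $u_{j-1}$. In both cases

$$
\frac{\rho_j}{t_j}=\frac{\langle z_j,Az_j\rangle}{\rho_j}-\beta_j^2\ell_j\ge\frac\theta2,
\qquad\text{whence}\qquad \frac{\beta_jt_j}{t_{j-1}}\le0.4.
$$

Fix $\lambda\in[1,2]$ and put $y_j=\xi_j(\lambda)/\xi_1$. Suppose $y_j>0$ and $y_{j-1}-y_j\le10y_j/\theta$, as is true for $j=1$. Then (7) gives $y_j-y_{j+1}\le8y_j/\theta$. Since $\theta\ge200$, the hypothesis holds again at $j+1$. Thus $E_k\ge(w/L)\,\xi_1^2(1-8/\theta)^{2k}$, which proves the last claim. ∎

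### 3.4 Guaranteed Progress

Put $a_j=t_j/E_j$ and $b_j=E_j/\rho_j\le1$. By (2),

$$
\sum_{j<k}a_j\le P_k,\qquad a_jb_j\ge\frac1{L+\theta}. \tag{12}
$$

It therefore suffices to show that $b_j$ is often small. Define

$$
Z_j=\eta E_jS_j,\quad Z_j^-=\eta E_jS_{j-1},\quad m_j=\langle x_j,u_j\rangle,\quad m_j^-=\langle x_j,u_{j-1}\rangle,
$$

and let $J_j=Z_j-m_j$ and $J_j^-=Z_j^--m_j^-$. For exact CG, $J_j=0$ is an identity of Hestenes and Stiefel [14]. Here $Z_0=b_0$, $J_0=0$ and $n_j=b_j/Z_j$. From (2) and (3),

$$
\begin{aligned}
&Z_j^-=(1-a_{j-1})Z_{j-1},&&Z_j=\beta_j^2Z_j^-+b_j,\qquad m_j=\beta_jm_j^-+b_j,\\
&J_j^-=J_{j-1}+\delta^2a_{j-1}Z_{j-1},\quad&&J_j\le\beta_jJ_j^-.
\end{aligned} \tag{13}
$$

**Lemma 3.6.** *There are universal constants $K>32$ and $c_1\in(0,1]$ with the following property. Suppose that*

$$
\omega\le1,\qquad k\ge k_0,\qquad \theta P_k\le k,\qquad \delta^2P_k\le c_1\omega k.
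$$

*Then $Z_j^-\ge2K$ for at most $k/4$ of the indices $1\le j\le k$.*

*Proof.* In this proof $C$ does not depend on $K$ or $c_1$. Set

$$
\gamma_j=\min\{\log(1/\beta_j),\ \log_+(Z_j^-/K)\},\qquad \Gamma=\sum_{j=1}^k\gamma_j.
$$

By (3) and (4), $1-\beta_j\ge\omega/3$. So $Z_j^-\ge2K$ implies $\gamma_j\ge\omega/3$, and it is enough to prove $\Gamma\le\omega k/12$.

*Step 1: a potential.* Let $F_j=\log\max\{K,Z_j,2J_j\}$, and define $F_j^-$ in the same way from $Z_j^-$ and $J_j^-$. By (13),

$$
F_j^-\le F_{j-1}+2\delta^2a_{j-1}.
$$

The quantity $\hat F_j=\log\max\{K,\beta_je^{F_j^-}\}$ satisfies $\hat F_j\le F_j^--\gamma_j$. Let

$$
\mathcal G=\{1\le j\le k:\ Z_j>\max(K,2J_j)\}.
$$

For $j\notin\mathcal G$, (13) gives $F_j\le\hat F_j$. For $j\in\mathcal G$, we have $n_j\le1/K$ and $(1-n_j)Z_j=\beta_j^2Z_j^-\le e^{\hat F_j}$, so $F_j\le\hat F_j+2n_j$. Since $F_k\ge\log K=F_0$,

$$
\Gamma\le2c_1\omega k+2\sum_{j\in\mathcal G}n_j. \tag{14}
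$$

*Step 2: indices in $\mathcal G$ have large alignment.* For $j\in\mathcal G$ we have $m_j>Z_j/2$, so $\beta_jm_j^-=m_j-b_j\ge Z_j/4$. Using $\|x_j\|^2\le E_j$ and $\beta_j^2Z_j^-\le Z_j$, we find

$$
\phi_j\ge\frac{\eta(m_j^-)^2}{Z_j^-}\ge\frac{\eta K}{16}.
$$

If $\delta\le1$, the right side exceeds $1$. Then $\mathcal G$ is empty, and $c_1\le1/24$ suffices.

Now let $\delta>1$, so that $\eta<1/2$. We use $\log(1-x+y)\ge-2x+y/2$ for $x\in[0,1/2]$ and $y\in[0,1]$. It shows that the $j$th summand in (10) is at least $-2\eta n_j+n_j\phi_j/4$. Also $1\notin\mathcal G$, because $Z_1\le2$. So (10) and (1) give

$$
\sum_{j\in\mathcal G}n_j\le\frac CK\Big(\sum_{j=2}^kn_j+\omega k\Big). \tag{15}
$$

*Step 3: the sum of all $n_j$.* Away from collapses we use (9). At a collapse, $Z_j\ge\max\{\beta_j^2Z_j^-,b_j\}$ gives

$$
n_j-\log\frac{S_j}{S_{j-1}}\le1+\log\frac{Z_j^-}{Z_j}\le1+2\gamma_j+\log\frac K{b_j}.
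$$

Moreover, $\ell_j<2\theta$ means that $1/b_j<2\theta a_{j-1}E_{j-1}/E_j$. Hence

$$
\log\frac1{b_j}\le\log\frac2\omega+\omega\theta a_{j-1}+\log\frac{E_{j-1}}{E_j}.
$$

Summing and using (5), we get

$$
\sum_{j=2}^kn_j\le2\Gamma+(2+\omega\theta)P_k+4D_k+N_k\log\frac{2eK}\omega+C\Lambda.
$$

The hypotheses give $P_k\le\omega k$ and $\omega\theta P_k\le\omega k$. By (1) and (6), the right side is therefore at most $2\Gamma+C\omega k\log K$. Substituting into (15) and (14),

$$
\Gamma\le2c_1\omega k+\frac CK\,\Gamma+\frac{C\log K}K\,\omega k.
$$

For $K$ large and $c_1$ small, this gives $\Gamma\le\omega k/12$. ∎

**Theorem 3.7.** *For $k\ge k_0$, the limit iteration satisfies*

$$
\frac{P_k}k\ge\frac c{\sqrt\kappa+L/\tau+\theta/\mu}. \tag{16}
$$

*Proof.* If $\omega>1$, then (12) gives $a_j\ge1/(2\theta)$, which suffices. If $\theta P_k>k$ or $\delta^2P_k>c_1\omega k$, then (16) is immediate. We may therefore apply Lemma 3.6.

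Put $\bar Z_j=\min\{Z_j,2K+1\}$. By (13) and $b_j\le1$,

$$
\bar Z_j-\bar Z_{j-1}\ge b_j\mathbf 1\{Z_j^-<2K\}-(2K+1)\big(a_{j-1}+2(1-\beta_j)\big).
$$

Let $\mathcal I=\{1\le j<k:Z_j^-<2K\}$, so that $|\mathcal I|\ge k/2$. Summing the last inequality and using (1) and (6) gives $\sum_{\mathcal I}b_j\le C(P_k+\omega k)$. By (12) and the Cauchy–Schwarz inequality,

$$
\frac{k^2}{8L}\le\Big(\sum_{\mathcal I}a_j\Big)\Big(\sum_{\mathcal I}b_j\Big)\le CP_k(P_k+\omega k).
$$

Hence $P_k/k\ge c\min\{L^{-1/2},\theta^{-1}\}$. ∎

### 3.5 Convergence Rate of the Algorithm

We return to $\mathbb R^p$.

**Theorem 3.8 (main theorem).** *Suppose Assumptions A and B hold, and fix $k\ge k_0$. With probability tending to one as $p\to\infty$, Algorithm 1 satisfies (11) and (16). In particular, if*

$$
0<\delta^2\le\frac\mu\tau\Big(\sqrt\kappa+\frac L\tau\Big), \tag{17}
$$

*then, with probability tending to one,*

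$$
\exp\Big(-\frac{Ck}{\sqrt\kappa+L/\tau}\Big)\le\frac{f(x_k)}{f(x_0)}\le\exp\Big(-\frac{ck}{\sqrt\kappa+L/\tau}\Big).
$$

*Proof.* Theorems 3.5 and 3.7 hold uniformly in $\nu_0$. After their constants are relaxed by a factor of two, Lemma 3.1(ii) transfers them to $\mathbb R^p$.

Assume (17). Then (16) gives the upper bound on $f(x_k)$. If $L/\tau\le\sqrt\kappa$, the first term of (11) gives the lower bound. Otherwise (17) implies $L/\theta\ge\tau/2$. The ratio of logarithms in (11) is then at most $2$, and the second term gives the lower bound. ∎

**Theorem 3.9.** *Suppose Assumptions A and B hold with $\delta\le1$. Modify Algorithm 1 by setting $\chi_j=0$ at every multiple of $T=\lceil\sqrt\kappa\rceil$. For each fixed $k\ge\Lambda T$, with probability tending to one as $p\to\infty$,*

$$
\frac{P_k}k\ge\frac c{\sqrt\kappa+\delta^2\tau/\mu}.
$$

*Proof.* By Lemma 3.1(ii) we may work with the limit iteration. Note that $\theta\le L$. By Lemma 3.3, at least half of the $\lfloor k/T\rfloor$ complete cycles have $\sum(1-\beta_j)\le C(1+\omega T)$. Fix such a cycle, let $s$ be the sum of its $a_j$, and suppose $s\le1/2$.

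The cycle begins with $J_j=0$ and $Z_j=b_j$. Let $Z^*$ be the maximum of $Z_j$ over the cycle. By (13), $J_j\le Z^*/2$ throughout. Also $m_j\le\sqrt{E_jS_j}\le\sqrt{2Z_j}$. Hence $Z^*\le Z^*/2+\sqrt{2Z^*}$, so $Z^*\le8$.

After the first index of the cycle, (13) now gives

$$
b_j\le Z_j-Z_{j-1}+8\big(a_{j-1}+2(1-\beta_j)\big).
$$

Thus $\sum b_j\le C(1+\omega T)$ over the cycle. By (12) and the Cauchy–Schwarz inequality, $s\sum b_j\ge T^2/(2L)\ge1/2$. So $s\ge c/(1+\omega T)$, and this also holds when $s>1/2$. Summing over the chosen cycles gives $P_k/k\ge c/(T+\omega T^2)$, as claimed. ∎

**Remark 3.1.** Once (17) holds, a tighter tolerance does not improve the order of the long-run rate. It can only postpone the slowdown, which has set in by iteration $k_0$.

**Remark 3.2.** Exact CG has $P_k\ge ck/\sqrt\kappa-C$ from every starting point. When $\tau\ll\sqrt{\mu L}$, Theorem 3.8 therefore shows that the limits $\delta\to0$ and $k\to\infty$, taken after $p\to\infty$, do not commute.

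## 4 Examples

### 4.1 Toy Example: A Nearly Flat Spectrum

Take $\mu=1$. Put mass $1-1/\kappa$ at the eigenvalue $1$, and spread the remaining mass uniformly over $[1,\kappa]$. Then $w=1/\kappa$ and $\tau\le3/2$.

Exact CG needs $O(\sqrt\kappa)$ iterations per digit. For every fixed $\delta\in(0,1]$, however small, Algorithm 1 needs $\Theta(\kappa)$ after the burn-in. The restarts of Theorem 3.9 bring the count back to $O(\sqrt\kappa)$ with no additional workers.

### 4.2 Application: Choosing the Number of Workers

Let the spectrum have density proportional to $\lambda^{-s}$ on $[\mu,L]$, and use the simultaneous perturbation estimate of Lemma 3.1. Computing $\tau$ and substituting $\delta^2=p/M$ in (17) gives the table below. Its entries are orders of magnitude, with constants depending on $s$.

| Exponent | $\tau/\mu$ | Workers sufficient to reach the floor | Iterations per digit at the floor |
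|---|---|---|---|
| $0\le s<1$ | $\kappa$ | $p\sqrt\kappa$ | $\sqrt\kappa$ |
| $1<s\le3/2$ | $\kappa^{2-s}$ | $p\,\kappa^{3/2-s}$ | $\sqrt\kappa$ |
| $3/2<s<2$ | $\kappa^{2-s}$ | $p\,\kappa^{3-2s}$ | $\kappa^{s-1}$ |
| $s=2$ | $\log\kappa$ | $p\log^2\kappa/\kappa$ | $\kappa/\log\kappa$ |
| $s>2$ | $1$ | $p/\kappa$ | $\kappa$ |

Acceleration is lost once $s$ exceeds $3/2$.

The Gaussian case of Lemma 3.1 describes noisy evaluations in the gradient stage. Suppose the $\pm1$ perturbations satisfy $\sum_i\Delta_i\Delta_i^T=MI$, and each value carries independent $\mathcal N(0,\sigma^2)$ noise. The least-squares gradient from central differences of size $r$ then has error covariance $\sigma^2I/(2r^2M)$. Holding its relative error at $\delta$ takes $M=\sigma^2p/(2r^2\delta^2\|g_k\|^2)$ workers, which is a rule of the kind proposed in [1]. For a uniform spectrum, the fixed tolerance $\delta=\kappa^{-1/4}$ already gives the accelerated long-run rate.

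## 5 Conclusions

We studied CG with exact line search, nonnegative momentum and isotropic relative gradient errors, on high-dimensional quadratics whose spectrum fills an interval. When the errors are small enough to satisfy (17), the long-run cost is $\Theta(\sqrt\kappa+L/\tau)$ iterations per digit. The mean eigenvalue, which is absent from the classical bound, decides whether acceleration survives. If it is too small, no fixed positive tolerance restores acceleration, but restarts combined with a small enough tolerance do.

Three questions remain open. We have not proved that the term $\delta^2\tau/\mu$ is necessary when $\mu(\sqrt\kappa+L/\tau)<\delta^2\tau<100L$. We have not quantified how large $p$ must be for a given $k$. The analysis also does not cover line searches with nonvanishing noise or nonquadratic objectives.

## Appendix

### Proof of Lemma 3.1

(i) Condition on the past, write $g=g_k$, and scale so that $\|g\|=1$. Central differences are exact on quadratics. In the first case, therefore,

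$$
e_k=\frac1M\sum_{i=1}^My_i,\qquad y_i=(\Delta_i\Delta_i^T-I)g.
$$

The $y_i$ are independent and centered, and $\mathbb E\|y_i\|^4\le Cp^2$. Their covariance is $\Sigma=I+gg^T-2\operatorname{diag}(gg^T)$, and $\|\Sigma\|\le2$. Hence

$$
\mathbb E(v^Te_k)^2\le\frac2M,\qquad \Big|\mathbb E\,e_k^TBe_k-\frac{\operatorname{Tr}B}M\Big|\le\frac3M.
$$

Separating the diagonal and off-diagonal terms of $\sum_{i,j}y_i^TBy_j$ gives

$$
\operatorname{Var}(e_k^TBe_k)\le C\Big(\frac{p^2}{M^3}+\frac p{M^2}\Big)\to0.
$$

In the Gaussian case, $v^Te_k$ is centered with variance at most $\delta^2/p$. The form $e_k^TBe_k$ has mean $\delta^2\operatorname{Tr}B/p$ and variance at most $2\delta^4/p$. Chebyshev's inequality gives Assumption B in both cases.

(ii) Scale so that $\|x_0\|=1$. The spectral measures of $x_0$ with respect to $A$ are probability measures on a compact interval. Pass to a subsequence along which they converge weakly to some $\nu_0$.

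We claim that, for each $j$, each polynomial $h$, and all $y,y'\in\{x_j,d_{j-1}\}$, the number $y^Th(A)y'$ converges in probability to its value in the limit iteration. For $j=0$ this is the choice of $\nu_0$.

Suppose the claim holds at $j$. Then $\|g_j\|^2$ converges to the value $\rho_j$ of the limit iteration. Assumptions A and B give

$$
y^Th(A)e_j\to0,\qquad e_j^Th(A)e_j\to\delta^2\rho_j\int h\,d\nu,
$$

and these are the corresponding inner products in $\mathcal H$. The coefficients in Steps 2 and 4 are continuous functions of finitely many such inner products, since their denominators are positive in the limit. So the coefficients converge in probability, and bilinearity gives the claim at $j+1$. Prescribing $\chi_j=0$ does not affect the argument.

Taking $h(\lambda)=\lambda$ shows that $E_k$ converges to its positive limiting value. Hence $P_k$ converges as well. ∎
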